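# Out-of-Distribution Generalization via Simplicity: Optimal Rates and Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can fit its training domain in many ways, and only some of them extend to a new domain. Ge, Wang, Tang and Jin (2025) proposed that the right fit is the simplest one. They bounded the target excess risk of the regularized maximum likelihood estimator in a *constant-gap* regime, and in a *vanishing-gap* regime with exponent $\tau\ge 9$. We show that every $\tau>1/2$ forces a constant gap, so their theorems leave the truly vanishing gap open. For every $0<\tau\le 1/2$, we prove the high-probability rate $(\log n/n)^{\tau/(1-\tau)}$ and a matching minimax lower bound. If the simplicity measure is only Lipschitz, the optimal rate is $(\log n/n)^{\tau}$ for $0<\tau\le1$.

In the constant-gap regime, we remove the gap-dependent term from the earlier bound and obtain the exact leading constant. We also find the exact constant for regular problems with $\tau=1/2$. It can exceed the trace formula based on the pseudoinverse of the Fisher information by an arbitrary factor. The estimators require no knowledge of the gap or of $\tau$, and the rates allow the simplest parameter to be unique only up to equivalence.

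## 1 Introduction

Large models often behave sensibly on inputs unlike any they were trained on. The training loss cannot explain this by itself, because parameters that agree on the training domain may disagree everywhere else. Some other criterion must choose among them.

Ge et al. (2025) took that criterion to be simplicity. In their framework, the true parameter $\beta^\star$ minimizes a convex, smooth function $R$ over the set $\mathcal B_S$ of source risk minimizers. It is estimated by maximum likelihood with penalty $\lambda R$. Write $\mathcal I_S,\mathcal I_T$ for the source and target Fisher information. When every competitor is less simple by a margin $\Delta$, they bound the target excess risk by a constant times
$$
\frac{\operatorname{Tr}(\mathcal I_T\mathcal I_S^{-1})\log n}{n}+\frac{B_0^2\,\|\mathcal I_T^{1/2}\mathcal I_S^{-1}\nabla R(\beta^\star)\|^2\log n}{\Delta^2 n},\tag{1}
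$$
where $B_0$ is a concentration constant. Their second theorem replaces the margin by the condition $\|\beta-\beta^\star\|\le (R(\beta)-R(\beta^\star))^\tau$ for nearly simplest $\beta\in\mathcal B_S$. For $\tau\ge9$ it gives the rate $n^{-1+2/(3\tau)}\log n$, with the pseudoinverse $\mathcal I_S^\dagger$ in place of $\mathcal I_S^{-1}$.

The second theorem is aimed at a continuum of source minimizers. However, on a positive-dimensional manifold through $\beta^\star$, its condition can hold only for $\tau\le1/2$ (Proposition 1). This paper determines the rates in that range and sharpens the bounds outside it.

**Contributions.**

1. **Minimax rates for a vanishing gap.** For smooth $R$ and every $\tau\le1/2$, the regularized estimator has excess risk $O((\log n/n)^{\tau/(1-\tau)})$. For Lipschitz $R$, such as the $\ell_1$ norm, and every $\tau\le1$, the rate is $(\log n/n)^\tau$ (Theorem 2). At the stated confidence level, no estimator improves either rate, including its logarithm (Theorem 3).

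2. **Exact leading constants.**
   - (a) Under the hypotheses of either earlier theorem, the excess risk is at most $\big(\operatorname{Tr}\Sigma+23\|\Sigma\|\log n\big)/n$, where $\Sigma=\mathcal I_T^{1/2}\mathcal I_S^{-1}\mathcal I_T^{1/2}$. This removes the second term of (1), the logarithm on the trace, and the factor $n^{2/(3\tau)}$. Theorem 1 gives a sharper form.
   - (b) For regular problems with $\tau=1/2$, the efficient constant is $\operatorname{Tr}(\mathcal I_TJ\mathcal I_S^\dagger J^\top)$ for an explicit oblique projection $J$ (Theorem 4).

3. **Equivalent parameters.** Ge et al. left open the case where several equivalent parameters are equally simple. Our rates allow any such set, and the bound of Theorem 1 allows any finite union of symmetry orbits.

### 1.1 Related Work

**OOD generalization under covariate shift.** Shimodaira (2000) studied weighted likelihood estimators asymptotically. For identifiable, well-specified models, Ge et al. (2024) proved that maximum likelihood attains $\operatorname{Tr}(\mathcal I_T\mathcal I_S^{-1})/n$ up to a logarithm, and gave a minimax lower bound of that order. The closest work is Ge et al. (2025). We take from it the framework, the estimator, and the argument that confines the estimator to a neighborhood of $\mathcal B_S$.

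**Regularized estimation without identifiability.** The idea of estimating the penalty's minimizer among the true parameters appears in Knight and Fu (2000). Yoshida and Yoshida (2023) derive limit laws for sparsity penalties when the model becomes identifiable after its inactive coordinates are set to zero. Zekhnini, Escande and Iutzeler (2026) prove fast finite-sample rates for the distance from regularized empirical minimizers to the whole set of population minimizers. Target risk also depends on the position *along* that set, which is our subject. For nonlinear inverse problems, Engl, Kunisch and Neubauer (1989) recover a minimum-norm solution with error of the order of the square root of the noise level.

**Tools.** Comparing the growth of an objective with the Lipschitz constant of a perturbation is standard in optimization, as is sensitivity analysis through the Hessian of a Lagrangian (Bonnans and Shapiro, 2000). Spokoiny (2012) develops finite-sample expansions of likelihood estimators. Our tail bound for the score adapts the Gaussian change-of-measure argument of Catoni and Giulini (2017) and Zhivotovskiy (2024). For extrapolation in a regularization parameter, see Bach (2021).

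## 2 Preliminaries

We observe $n$ independent pairs $(x_i,y_i)$ from a source distribution $P_S$ and predict under a target distribution $P_T$. The covariate laws may differ. Under both, $y$ has conditional density $f(y\mid x;\beta^\star)$, a member of a known family indexed by $\beta\in\mathbb R^d$. Set
$$
\ell(x,y,\beta)=-\log f(y\mid x;\beta),\qquad \ell_n(\beta)=\frac1n\sum_{i=1}^n\ell(x_i,y_i,\beta).
$$
Suppressing $(x,y)$, define the source and target excess risks
$$
K(\beta)=\mathbb E_S[\ell(\beta)-\ell(\beta^\star)],\qquad \mathcal E(\beta)=\mathbb E_T[\ell(\beta)-\ell(\beta^\star)].
$$
Both are averaged Kullback–Leibler divergences, so they are nonnegative. Let $\mathcal I_S(\beta)=\mathbb E_S\nabla^2\ell(\beta)$ and $\mathcal I_T(\beta)=\mathbb E_T\nabla^2\ell(\beta)$. We omit the argument at $\beta^\star$. Norms are Euclidean or operator norms, and
$$\varepsilon=\sqrt{\log n/n}.$$

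## 3 Observations on the Vanishing Gap

Two calculations motivate the results. The proofs do not depend on them.

### 3.1 The simplest solution moves along the solution set

Suppose that the source distribution determines a small scalar $\theta$, and that the parameters fitting it form, near $(1,0)$, the line
$$\beta_1\cos\theta+\beta_2\sin\theta=1+\theta .$$
For $R=\|\beta\|^2$, the simplest point is $(1+\theta)(\cos\theta,\sin\theta)$. Along the line, $R$ exceeds its minimum by the squared distance from this point. Hence $\tau=1/2$.

At $\theta=0$ the source loss is flat in the direction $(0,1)$. Yet the derivative of the simplest point with respect to $\theta$ is $(1,1)$. An error in $\theta$ therefore causes an error in the flat direction, to which $\mathcal I_S^\dagger$ assigns no variance.

### 3.2 Flatter simplicity measures amplify the error

Now suppose that, in a coordinate $u$ along the solution set, $R$ equals $|u|^p-\theta u$ up to a constant, where $p=1/\tau\ge2$. For $\theta\ge0$ the minimizer is $(\theta/p)^{1/(p-1)}$. An error of order $n^{-1/2}$ in $\theta$ can thus produce a squared error of order $n^{-1/(p-1)}=n^{-\tau/(1-\tau)}$. We will prove that this is the worst case for smooth $R$.

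## 4 Main Results

Section 4.1 states the common assumptions. Sections 4.2 and 4.3 treat the two regimes. All proofs are in the appendix.

### 4.1 Problem formulation

Let
$$
\mathcal B_S=\{K=0\},\qquad R^\star=\min_{\mathcal B_S}R,\qquad \mathcal B^\star=\operatorname*{argmin}_{\mathcal B_S}R,\qquad \delta(\beta)=\operatorname{dist}(\beta,\mathcal B^\star).
$$
Let $B_S\ge1$ bound $\|\beta\|$ on $\mathcal B_S$, and let $U$ be the closed ball of radius $B_S+1$ about the origin. The estimator is
$$
\hat\beta_\lambda\in\operatorname*{argmin}_\beta\ \{\ell_n(\beta)+\lambda R(\beta)\}.
$$
On the events in our theorems a minimizer exists, and the bounds hold for every minimizer.

**Assumption A.**

- **A.1 (Concentration).** For $n>N$, with probability at least $1-n^{-20}$,
$$\sup_\beta|\ell_n(\beta)-\mathbb E_S\ell(\beta)|\le B_0\varepsilon,\qquad \|\nabla\ell_n(\beta^\star)\|\le B_1\varepsilon,\qquad \|\nabla^2\ell_n(\beta^\star)-\mathcal I_S\|\le B_2\varepsilon .$$
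- **A.2 (Smooth loss).** For all $y$ and all $x$ in the source or target support, $\ell(x,y,\cdot)$ has a $B_3$-Lipschitz Hessian, where $B_3>0$. At $\beta^\star$, the loss and its first two derivatives are integrable under $P_S$ and $P_T$.
- **A.3 (Other minima).** We have $K\ge G>0$ outside some ball, and at every local minimum not in $\mathcal B_S$.
- **A.4 (Solution set).** The set $\mathcal B_S$ is a finite disjoint union of compact $C^1$ submanifolds without boundary, possibly points. At each $m\in\mathcal B_S$, the null space of $\mathcal I_S(m)$ is the tangent space, and the nonzero eigenvalues are at least $\alpha\in(0,1]$.
- **A.5 (Simplicity measure).** The function $R$ is continuous and nonnegative, $R(0)=0$, and $R$ is $L$-Lipschitz on $U$.
- **A.6 (Simplicity principle).** We have $\beta^\star\in\mathcal B^\star$, and $\mathcal E=0$ on $\mathcal B^\star$.

We call $R$ *smooth* if, in addition, $\nabla R$ is $L$-Lipschitz on $U$.

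The hypotheses of either theorem of Ge et al. (2025) imply Assumption A with smooth $R$ and $\mathcal B^\star=\{\beta^\star\}$, after enlarging $B_1$ and $L$. In their constant-gap setting, strong convexity and A.3 make $\mathcal B_S$ finite. In their vanishing-gap setting, A.4 restates their manifold and rank conditions. We do not need convexity of $R$.

Throughout, $C\ge1$ denotes a quantity bounded by a fixed polynomial in
$$d,\ \alpha^{-1},\ G^{-1},\ L,\ B_S,\ B_0,\dots,B_3,\ \|\mathcal I_T\|.$$
Its value may change between occurrences. We always take $n>N$.

### 4.2 Constant gap scenario

**Assumption B.** There is $\Delta\in(0,1]$ such that $R\ge R^\star+\Delta$ on $\mathcal B_S\setminus\mathcal B^\star$.

A *symmetry* is an orthogonal matrix $\Gamma$ such that $R(\Gamma\beta)=R(\beta)$ and $\ell(x,y,\Gamma\beta)=\ell(x,y,\beta)$ identically. Permutations of hidden units under weight decay are an example. For $\Sigma\succeq0$, define
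$$
q(\Sigma,t)=\tfrac12\Big(\sqrt{\operatorname{Tr}\Sigma}+\sqrt{2t\|\Sigma\|}\Big)^2 .
$$

**Theorem 1.** *Let Assumptions A and B hold. Suppose that every point of $\mathcal B^\star$ is mapped by some symmetry to one of $b_1,\dots,b_k\in\mathcal B^\star$, and put*
$$\Sigma_j=\mathcal I_T(b_j)^{1/2}\,\mathcal I_S(b_j)^\dagger\,\mathcal I_T(b_j)^{1/2}.$$
*If $\lambda=n^{-3/4}$, $n\ge C\Delta^{-5}$ and $t\ge1$, then with probability at least $1-ke^{-t}-2n^{-20}$,*
$$
\mathcal E(\hat\beta_\lambda)\le \max_{j\le k}\frac{q(\Sigma_j,t)}{n}+Cn^{-6/5}.
$$

If $\mathcal B^\star$ is finite, one can list its points and use only the identity symmetry.

To compare with (1), take $\mathcal B^\star=\{\beta^\star\}$, $\Sigma=\Sigma_1$ and $t=11\log n$. Once also $n\ge(C/\|\Sigma\|)^5$, we get, with probability at least $1-n^{-10}$,
$$
\mathcal E(\hat\beta_\lambda)\le\frac{\operatorname{Tr}(\mathcal I_T\mathcal I_S^{-1})+23\|\Sigma\|\log n}{n}.\tag{2}
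$$

- **Role of the gap.** The gap affects only the sample size threshold. It appears neither in the bound nor in $\lambda$. The reason is that all source minimizers have exactly the same empirical loss, so a very small penalty separates them.
- **Leading constant.** The term $\operatorname{Tr}\Sigma/(2n)$ in $q(\Sigma,t)/n$ is the classical efficient risk of the identifiable problem.

### 4.3 Vanishing gap scenario

**Assumption C.** There are $\tau>0$ and $\kappa\in(0,1]$ such that
$$R(m)-R^\star\ge\kappa\,\delta(m)^{1/\tau}\qquad\text{for all }m\in\mathcal B_S.$$

Ge et al. (2025) impose this inequality with $\kappa=1$ wherever $R(m)-R^\star\le\Delta_{\max}$, for some $\Delta_{\max}\in(0,1)$. That implies Assumption C with $\kappa=\Delta_{\max}(2B_S)^{-1/\tau}$. We first identify the exponents that permit a vanishing gap.

**Proposition 1.** *Under Assumption A with smooth $R$, we have $R(m)-R^\star\le C\delta(m)^2$ on $\mathcal B_S$. Consequently, Assumption C with $\tau>1/2$ implies Assumption B with $\Delta=\kappa(\kappa/C)^{1/(2\tau-1)}$.*

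In particular, under the hypotheses of the earlier vanishing-gap theorem, $\beta^\star$ is isolated and the gap is at least $\kappa^2/C$. So (2) holds there too, with a polynomial threshold.

For the remaining cases, define
$$
\omega(s)=\sup\{\delta(m):\ m\in\mathcal B_S,\ R(m)-R^\star\le s\,\delta(m)\}.
$$
By compactness, $\omega(s)\to0$ as $s\to0$.

**Theorem 2.** *Let Assumption A hold, let $\lambda=\sqrt{\log n/n}$, and let $n\ge C$. With probability at least $1-2n^{-20}$, the following hold.*

*(i) If $R$ is smooth, then $\mathcal E(\hat\beta_\lambda)\le C\big(\omega(C\varepsilon)^2+\varepsilon^2\big)$. If Assumption C also holds with $\tau\le1/2$, then*
$$
\mathcal E(\hat\beta_\lambda)\le C\Big(\frac{\log n}{\kappa^2n}\Big)^{\tau/(1-\tau)} .
$$

*(ii) If Assumption C holds with $\tau\le1$, then, whether or not $R$ is smooth,*
$$
\mathcal E(\hat\beta_\lambda)\le C\Big(\frac{\log n}{\kappa^2n}\Big)^{\tau}.
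$$

Neither $\lambda$ nor the threshold depends on $\tau$ or $\kappa$. The first bound in (i) gives consistency without any growth condition. The next theorem shows that both power rates are optimal.

**Theorem 3.** *Consider either the smooth case, with $0<\tau\le1/2$ and $\gamma=\tau/(1-\tau)$, or the Lipschitz case, with $0<\tau\le1$ and $\gamma=\tau$. There is $c>0$, depending only on $\tau$, with the following property. For all $n$ and $1\le t\le cn$, there are a binary-response model with $d=2$, source and target covariate laws, a convex $R$ (smooth in the smooth case), and two parameters such that:*

- *each parameter, taken as $\beta^\star$, satisfies Assumptions A and C, with $\mathcal B^\star=\{\beta^\star\}$ and constants depending only on $\tau$;*
- *every estimator $\tilde\beta$ satisfies, under at least one of the two parameters,*
$$\mathbb P\big(\mathcal E(\tilde\beta)\ge c\,(t/n)^{\gamma}\big)\ge\tfrac14e^{-t/8}.$$

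*In the smooth case, the model and $R$ do not depend on $n$ or $t$, and $R=\|\beta\|^2$ when $\tau=1/2$ or $\tau<1/3$.*

Taking $t=1$ gives the lower bound $n^{-\gamma}$ with constant probability. Taking $t=\log n$ shows that the logarithms in Theorem 2 are necessary at confidence $1-n^{-10}$.

At $\tau=1/2$ the rate is parametric, and one can ask for its constant. We answer this when the source model locally depends on a regular lower-dimensional parameter.

**Assumption D.** The function $R$ is smooth, $\mathcal B^\star=\{\beta^\star\}$, and Assumption C holds with $\tau=1/2$. On a ball of radius $\rho_1$ about $\beta^\star$ there is a map $\varphi$ into $\mathbb R^r$, where $r=\operatorname{rank}\mathcal I_S$, such that:

- $R$ and $\varphi$ have Lipschitz second derivatives on the ball;
- the Jacobian $\Phi=\nabla\varphi(\beta^\star)\in\mathbb R^{r\times d}$ has rank $r$;
- for source covariates, $\ell(x,y,\beta)$ depends on $\beta$ in the ball only through $\varphi(\beta)$.

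Under this assumption, $C$ may also depend polynomially on $\kappa^{-1}$, $\rho_1^{-1}$, $\|\Phi\|$, $\|\Phi^\dagger\|$, and the bounds and Lipschitz constants of these second derivatives.

Let $\mu$ be the Lagrange multiplier given by $\nabla R(\beta^\star)=\Phi^\top\mu$, and let $Q$ be the orthogonal projection onto $\ker\mathcal I_S$. Define
$$
W=\nabla^2(R-\mu^\top\varphi)(\beta^\star),\qquad J=I-(QWQ)^\dagger W,\qquad \Sigma_J=\mathcal I_T^{1/2}J\,\mathcal I_S^\dagger J^\top\mathcal I_T^{1/2}.
$$

**Theorem 4.** *Let Assumptions A and D hold, and let $\lambda=n^{-3/4}$.*

*(a) For $n\ge C$ and $t\ge1$, with probability at least $1-e^{-t}-2n^{-20}$,*
$$\mathcal E(\hat\beta_\lambda)\le \frac{q(\Sigma_J,t)}{n}+Cn^{-6/5}.$$

*(b) Assume also the information identity $\operatorname{Cov}_S(\nabla\ell(\beta^\star))=\mathcal I_S$. Fix $u\in\operatorname{range}\mathcal I_S$. For large $n$, there is a unique simplest parameter $\beta_{n,u}$ with the same source law as $\beta^\star+u/\sqrt n$. For every estimator sequence $\tilde\beta_n$ and every bounded, continuous, nondecreasing $\psi\ge0$,*
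$$
\sup_{\mathcal U}\,\liminf_{n\to\infty}\,\max_{u\in\mathcal U}\ \mathbb E_{\beta_{n,u}}\psi\Big(n\big\|\mathcal I_T^{1/2}(\tilde\beta_n-\beta_{n,u})\big\|^2\Big)\ \ge\ \mathbb E\,\psi(\|\xi\|^2),
$$
*where $\xi\sim\mathcal N(0,\Sigma_J)$ and $\mathcal U$ ranges over finite subsets of $\operatorname{range}\mathcal I_S$. The estimator $\hat\beta_\lambda$ attains equality.*

Thus $\Sigma_J$ is optimal for the local quadratic form of the excess risk. The matrix $J$ accounts for the movement seen in Section 3.1. The appendix gives examples with weight decay in which $\operatorname{Tr}\Sigma_J\ge1/8$ while $\operatorname{Tr}(\mathcal I_T\mathcal I_S^\dagger)$ is arbitrarily small.

The theorems use two different penalty levels. Extrapolation removes the need to choose between them.

**Corollary 1.** *Let Assumption A hold with smooth $R$ and $\mathcal B^\star=\{\beta^\star\}$. The single estimator $2\hat\beta_\varepsilon-\hat\beta_{2\varepsilon}$ satisfies the conclusions of Theorems 1, 2(i) and 4(a), each under its own assumptions on the model and the sample size.*

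## 5 Conclusion

For a smooth simplicity measure, the exponent $\tau$ divides the problem into three cases. Above $1/2$ there is a constant gap, and competing source minimizers cost nothing to first order. At $1/2$ the rate is still parametric, but estimation error spreads into the directions where the source loss is flat. Below $1/2$ the minimax exponent is $\tau/(1-\tau)$.

**Discussion of the assumptions.** As in Ge et al. (2025), we analyze global minimizers and assume curvature normal to the solution set. Singular solution sets are not covered. Our sample size thresholds are polynomial, but we have not optimized them and do not claim that they are smaller than the earlier ones.

## Appendix: Proofs for Section 4

We first prove four lemmas shared by the upper bounds, and then prove the results in the order stated. The notation $O(x)$ means a term of norm at most $Cx$. Put
$$
K_n=\ell_n-\ell_n(\beta^\star),\qquad Z=K_n-K,\qquad F=K_n+\lambda R,\qquad \eta=\lambda+\varepsilon^2/\lambda .
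$$
Note that $(\varepsilon+\lambda)^2\le2\lambda\eta$.

By A.2, the functions $K_n$, $K$ and $\mathcal E$ have $B_3$-Lipschitz Hessians. Since $K$ and $\mathcal E$ are nonnegative, $\nabla K=0$ on $\mathcal B_S$ and $\nabla\mathcal E=0$ on $\mathcal B^\star$. Hence, for $b\in\mathcal B^\star$,
$$
\mathcal E(b+h)\le\tfrac12\|\mathcal I_T(b)^{1/2}h\|^2+\tfrac{B_3}6\|h\|^3,\qquad \|\mathcal I_T(b)\|\le C.\tag{3}
$$

**Lemma 1.** *Let $\rho=\min\{1,\alpha/B_3,2\sqrt{G/\alpha}\}$. Write $\beta=m+v$, where $m$ is a nearest point of $\mathcal B_S$. Then $v\in\operatorname{range}\mathcal I_S(m)$ and*
$$K(\beta)\ge\tfrac\alpha4\min\{\|v\|,\rho\}^2.$$
*If $\|v\|\le\rho$, then also $\|\nabla K(\beta)\|\ge\alpha\|v\|/2$.*

*Proof.* The vector $v$ is orthogonal to the tangent space at $m$, so it lies in the range by A.4. For $\|v\|\le\rho_0:=\alpha/B_3$, Taylor's formula gives
$$
K(\beta)\ge\tfrac\alpha2\|v\|^2-\tfrac{B_3}6\|v\|^3\ge\tfrac\alpha4\|v\|^2,\qquad v^\top\nabla K(\beta)\ge\alpha\|v\|^2-\tfrac{B_3}2\|v\|^3\ge\tfrac\alpha2\|v\|^2 .
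$$
Suppose that the infimum of $K$ over $\{\operatorname{dist}(\cdot,\mathcal B_S)\ge\rho_0\}$ were below $\min\{G,\alpha\rho_0^2/4\}$. By A.3 it would be attained. By the first inequality, it would be attained at distance strictly greater than $\rho_0$. That point would be a local minimum outside $\mathcal B_S$ with value below $G$, contradicting A.3. Since $\min\{G,\alpha\rho_0^2/4\}\ge\alpha\rho^2/4$, the lemma follows. ∎

**Lemma 2.** *For $n\ge3$ there is an event $\Omega_n$, of probability at least $1-2n^{-20}$, on which*
$$
K_n=0\ \text{ on }\mathcal B_S,\qquad \sup_{\mathbb R^d}|Z|\le2B_0\varepsilon,\qquad \sup_U\big(\|\nabla Z\|+\|\nabla^2Z\|\big)\le C\varepsilon .
$$

*Proof.* If $m\in\mathcal B_S$, its divergence from the true source law is zero. Thus $\ell(m)=\ell(\beta^\star)$ almost surely under $P_S$. Applying this to a countable dense subset of $\mathcal B_S$ and using continuity gives the first claim almost surely. The second claim follows from A.1.

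For $\beta\in U$ and a unit vector $e$, the variable $e^\top(\nabla^2\ell(\beta)-\nabla^2\ell(\beta^\star))e$ has absolute value at most $2B_3(B_S+1)$. Take a $(B_S+1)/n$-net of $U$ with at most $(3n)^d$ points, and a $1/4$-net of the unit sphere with at most $9^d$ points. Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-20}$,
$$\|\nabla^2Z(\beta)-\nabla^2Z(\beta^\star)\|\le C\varepsilon$$
at every point of the first net. This extends to $U$ because $\nabla^2Z$ is $2B_3$-Lipschitz. By A.1, $\nabla^2Z(\beta^\star)$ and $\nabla Z(\beta^\star)$ are $O(\varepsilon)$. The Hessian bound follows, and integrating it along segments gives the gradient bound. ∎

The next lemma is the main step. It compares the estimator with a point that has the *same displacement* from a simplest solution. The leading random terms then cancel.

**Lemma 3.** *Suppose $n\ge C$ and $0<\lambda\le1/C$. On $\Omega_n$, the function $F$ attains its minimum. Write any minimizer as $m+v$, as in Lemma 1. Then $\|v\|<\rho$ and*
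$$
\|v\|\le C(\varepsilon+\lambda),\qquad R(m)-R^\star\le C\eta.\tag{4}
$$
*If $R$ is smooth, then also*
$$
R(m)-R^\star\le C\eta\,\delta(m).\tag{5}
$$

*Proof.* If $F(\beta)\le F(\beta^\star)=\lambda R^\star$, then
$$K(\beta)\le2B_0\varepsilon+\lambda LB_S<\alpha\rho^2/4 .$$
By Lemma 1, every point of this nonempty closed sublevel set is at distance less than $\rho$ from $\mathcal B_S$. So the minimum is attained, and $\|v\|<\rho$.

Since $F(m+v)\le F(m)=\lambda R(m)$ and $Z(m)=0$,
$$
\tfrac\alpha4\|v\|^2\le K(m+v)\le|Z(m+v)-Z(m)|+\lambda L\|v\|\le C(\varepsilon+\lambda)\|v\| .
$$
This proves the bound on $\|v\|$.

Keep $v$ fixed. For $\|a\|\le B_S$, define
$$
T_1(a)=v^\top\nabla Z(a)+\int_0^1(1-s)\,v^\top\nabla^2K_n(a+sv)\,v\,ds,\qquad T_2(a)=\lambda\big(R(a+v)-R(a)\big).
$$
If $a\in\mathcal B_S$, then $K_n(a)=0$ and $\nabla K_n(a)=\nabla Z(a)$. Therefore
$$F(a+v)=\lambda R(a)+T_1(a)+T_2(a).$$
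Let $b\in\mathcal B^\star$ be nearest to $m$. The inequality $F(m+v)\le F(b+v)$ becomes
$$
\lambda\big(R(m)-R^\star\big)\le T_1(b)-T_1(m)+T_2(b)-T_2(m).
$$
The function $T_1$ has Lipschitz constant at most $C\varepsilon\|v\|+B_3\|v\|^2/2\le C\lambda\eta$. Also $|T_2|\le\lambda L\|v\|\le C\lambda\eta$. Since $\|m-b\|\le2B_S$, this proves (4). If $R$ is smooth, then $T_2$ has Lipschitz constant at most $\lambda L\|v\|\le C\lambda\eta$, which proves (5). ∎

The last lemma turns a linear expansion into a risk bound. It obtains a Gaussian-type tail for the score from the likelihood ratio, without further moment assumptions.

**Lemma 4.** *Fix $b\in\mathcal B^\star$, $t\ge1$, and a matrix $M$ with $\|M\|\le C$. Put*
$$H=\mathcal I_S(b),\qquad g=\nabla\ell_n(b),\qquad \Sigma=\mathcal I_T(b)^{1/2}MH^\dagger M^\top\mathcal I_T(b)^{1/2}.$$
*On $\Omega_n$, outside an event of probability at most $e^{-t}$, every $\beta=b-MH^\dagger g+O(n^{-3/4})$ satisfies*
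$$\mathcal E(\beta)\le q(\Sigma,t)/n+Cn^{-6/5}.$$

*Proof.* Let $A=\mathcal I_T(b)^{1/2}MH^\dagger$. Then $AHA^\top=\Sigma$ and $\|A\|^2\le\|\Sigma\|/\alpha$. On $\Omega_n$ we have $g=\nabla Z(b)=O(\varepsilon)$, so (3) gives
$$
\mathcal E(\beta)\le\tfrac12\|Ag\|^2+C\varepsilon n^{-3/4}\le\tfrac12\|Ag\|^2+Cn^{-6/5}.\tag{6}
$$
If $\Sigma=0$, then $A=0$ and we are done. Otherwise set
$$
A_0=\frac{A}{\|\Sigma\|^{1/2}},\qquad \Sigma_0=\frac{\Sigma}{\|\Sigma\|},\qquad T=\operatorname{Tr}\Sigma_0\in[1,d],\qquad X=\sqrt n\,\|A_0g\|.
$$
Let $a=(2t/T)^{1/4}$ and $h(\xi)=-an^{-1/2}A_0^\top\xi$.

For each fixed parameter, $e^{-nK_n}$ is a likelihood ratio and has mean at most one. By Fubini's theorem and Markov's inequality, outside an event of probability at most $e^{-t}$,
$$\mathbb E_{\xi\sim\mathcal N(0,I)}\,e^{-nK_n(b+h(\xi))}\le e^t.$$
A change of measure and Jensen's inequality then give, simultaneously for all $\nu\in\mathbb R^d$,
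$$
\mathbb E_{\xi\sim\mathcal N(\nu,I)}\big[-nK_n(b+h(\xi))\big]\le t+\|\nu\|^2/2.\tag{7}
$$
On $\Omega_n$, Taylor's formula at $b$ gives, for every $\xi$,
$$
-nK_n(b+h(\xi))\ge a\sqrt n\,\xi^\top A_0g-\tfrac{a^2}2\xi^\top\Sigma_0\xi-Cn\big(\varepsilon\|h(\xi)\|^2+\|h(\xi)\|^3\big).
$$
Choose $\nu$ in the direction of $A_0g$, with $\|\nu\|^2=\sqrt{2tT}$. Then $a\|\nu\|=\sqrt{2t}$ and $a^2(d+\|\nu\|^2)\le4dt$. By Gaussian moment bounds, the last term above has mean $O(\varepsilon t^{3/2})$. Hence (7) yields
$$
\sqrt{2t}\,X\le\tfrac{a^2}2\big(T+\|\nu\|^2\big)+\tfrac12\|\nu\|^2+t+C\varepsilon t^{3/2}=\sqrt{2tT}+2t+C\varepsilon t^{3/2}.
$$
Thus $X\le X_0+C\varepsilon t$, where $X_0=\sqrt T+\sqrt{2t}$.

On $\Omega_n$ we also have $X\le C\sqrt{\log n}$. If $X>X_0$, this forces $t\le C\log n$, and so
$$X^2-X_0^2\le2X(X-X_0)\le Cn^{-1/2}\log^2n.$$
In either case,
$$\tfrac12\|Ag\|^2=\frac{\|\Sigma\|X^2}{2n}\le \frac{q(\Sigma,t)}{n}+Cn^{-3/2}\log^2n.$$
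Substituting into (6) completes the proof. ∎

### Proof of Theorem 1

Work on $\Omega_n$ with any $\lambda$ such that $\eta\le\Delta/C$. This includes $\lambda=n^{-3/4}$, because then $\eta=O(n^{-1/5})$ and $n\ge C\Delta^{-5}$.

Write $\hat\beta_\lambda=m+v$ as in Lemma 3. By (4) and Assumption B, $m\in\mathcal B^\star$. Symmetries preserve $F$, $\mathcal E$, $\mathcal B_S$ and distances, so we may assume that $m=b_j$ for some $j$. With $H=\mathcal I_S(b_j)$ and $g=\nabla\ell_n(b_j)$, Lemmas 2 and 3 give
$$\nabla K_n(\hat\beta_\lambda)=g+Hv+O\big((\varepsilon+\lambda)^2\big).$$
Since $v\in\operatorname{range}H$,
$$
v=-H^\dagger g+H^\dagger\nabla K_n(\hat\beta_\lambda)+O\big((\varepsilon+\lambda)^2\big).\tag{8}
$$
The point $\hat\beta_\lambda$ minimizes $K_n+\lambda R$ and lies in the interior of $U$, where $R$ is $L$-Lipschitz. Hence $\|\nabla K_n(\hat\beta_\lambda)\|\le\lambda L$.

For $\lambda=n^{-3/4}$, equation (8) therefore gives $v=-H^\dagger g+O(n^{-3/4})$. Apply Lemma 4 with $M=I$ at each of $b_1,\dots,b_k$, and take a union bound. ∎

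### Proof of Proposition 1

Let $b\in\mathcal B^\star$ be nearest to $m$, and put $s=\|m-b\|$. If $s>\rho$, then $R(m)-R^\star\le Ls\le Ls^2/\rho$.

If $s\le\rho$, consider the reflected point $m'=2b-m\in U$. Since $\nabla K$ vanishes at $m$ and $b$,
$$\|\nabla K(m')\|=\|\nabla K(m')+\nabla K(m)-2\nabla K(b)\|\le B_3s^2 .$$
As $\operatorname{dist}(m',\mathcal B_S)\le s\le\rho$, Lemma 1 gives $\operatorname{dist}(m',\mathcal B_S)\le2B_3s^2/\alpha$. Therefore $R(m')\ge R^\star-2LB_3s^2/\alpha$. Smoothness of $R$ gives $R(m)+R(m')-2R^\star\le Ls^2$. Together these show
$$R(m)-R^\star\le L(1+2B_3/\alpha)s^2.$$

Now let Assumption C hold with $\tau>1/2$, and let $s>0$. From $\kappa s^{1/\tau}\le Cs^2$ we get $s^{1/\tau}\ge(\kappa/C)^{1/(2\tau-1)}$. Substituting this into Assumption C gives the stated gap. ∎

### Proof of Theorem 2

Work on $\Omega_n$. With $\lambda=\varepsilon$ we have $\eta=2\varepsilon$. By Lemma 3,
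$$\delta(\hat\beta_\lambda)\le\delta(m)+C\varepsilon .$$
Since $\delta(\hat\beta_\lambda)\le C$, inequality (3) gives $\mathcal E(\hat\beta_\lambda)\le C(\delta(m)^2+\varepsilon^2)$.

If $R$ is smooth, (5) implies $\delta(m)\le\omega(C\varepsilon)$. Under Assumption C with $\tau\le1/2$, the definition of $\omega$ gives $\omega(s)\le(s/\kappa)^{\tau/(1-\tau)}$. Without smoothness, (4) and Assumption C give $\delta(m)\le(C\varepsilon/\kappa)^\tau$.

In both cases the exponent is at most one and $\kappa\le1$. So the term $\varepsilon^2$ is absorbed, with a constant independent of $\tau$. ∎

### Proof of Theorem 3

Put $p=1/\tau$ and $\theta_1=\sqrt{t/n}$. In this proof, all constants depend only on $p$. Since $t\le cn$, we may take $\theta_1$ as small as needed, and in particular $\theta_1\le1/4$. Write $a_-=\max\{-a,0\}$, and let $\sigma$ be the logistic function.

**Step 1: the model.** In the smooth case, fix a small $c_0>0$. Let $\iota=1$ if $p=2$ or $p>3$, and let $\iota=0$ otherwise. With $w=\tanh\beta_2$, define
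$$
\Psi=c_0\big(|w|^p+(\tanh\beta_1)_-^4\big),\qquad \varphi=\frac{\|\beta\|^2-1-\iota\Psi}{1-c_0w},\qquad R=\|\beta\|^2+(1-\iota)\Psi .
$$
The function $\Psi$ is $C^2$, with Hessian uniformly of order $c_0$. Hence $R$ is convex and smooth for small $c_0$. The choice of $\iota$ makes $\varphi$ a $C^3$ function.

In the Lipschitz case, put $a=(\theta_1/2)^{1/p}$ and define
$$
\varphi=\|\beta\|^2-1,\qquad R=\|\beta\|^2+(\beta_1)_-+\max\big\{|\beta_2|^p,\ |\beta_2-a|^p+\varphi-a^p\big\}.
$$
This $R$ is convex. It is Lipschitz on each bounded set, uniformly in $a\le1$. In both cases $R\ge0$ and $R(0)=0$.

The response is Bernoulli, with logit $\tanh\varphi(\beta)$ at $x=0$, logit $\beta_1$ at $x=1$, and logit $\beta_2$ at $x=2$. The source covariate is always $0$. The target covariate equals $1$ with a fixed probability $\zeta\in(0,1/2]$, and equals $2$ otherwise.

**Step 2: Assumptions A.1–A.4.** Suppose $\varphi(\beta^\star)=\theta\in\{0,\theta_1\}$.

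The function $z=\tanh\varphi$ has bounded derivatives up to order three. Indeed, $\varphi$ grows quadratically, its derivatives grow polynomially, and the derivatives of $\tanh$ decay exponentially. This gives A.2. Since $\ell_n-\mathbb E_S\ell=-(\bar y-\mathbb E_Sy)\,z$, Hoeffding's inequality gives A.1.

We have $K=k_\theta\circ\varphi$, where $k_\theta(\theta)=0$ and
$$k_\theta'(s)=\big(\sigma(\tanh s)-\sigma(\tanh\theta)\big)\operatorname{sech}^2s.$$
Thus $k_\theta''(\theta)\ge c$, and $k_\theta(s)\ge c$ for $|s|\ge1/2$.

For small $c_0$, on $\{|\varphi|\le1/2\}$ we have $1/4\le\|\beta\|^2\le2$ and $\|\nabla\varphi-2\beta\|\le1/2$. So $\|\nabla\varphi\|\ge1/2$ there. It follows that $\mathcal B_S=\{\varphi=\theta\}$ is a compact curve, on which $\nabla^2K=k_\theta''(\theta)\nabla\varphi\nabla\varphi^\top$. This gives A.4. Every other critical point of $K$, and every point with $\|\beta\|\ge2$, has $|\varphi|>1/2$. This gives A.3. Note also that $1\le\|\beta\|^2\le2$ on $\mathcal B_S$.

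**Step 3: the simplest point.** In the smooth case, on $\mathcal B_S$,
$$R=1+\theta+c_0\big(|w|^p-\theta w+(\tanh\beta_1)_-^4\big).$$
The function $|w|^p-\theta w$ is minimized at $w_\theta=(\theta/p)^{1/(p-1)}$. By uniform convexity of $|w|^p$ for $p\ge2$, it exceeds its minimum by at least $2^{2-p}|w-w_\theta|^p$. Set $\beta_2^\theta=\operatorname{artanh}w_\theta$.

In the Lipschitz case, set $\beta_2^0=0$ and $\beta_2^{\theta_1}=a$. For $\theta=0$, bound the maximum in $R$ below by its first entry. For $\theta=\theta_1$, use its second entry, which equals $|\beta_2-a|^p+a^p$ on $\mathcal B_S$. Each bound is an equality at $\beta_2=\beta_2^\theta$.

In both cases $0\le\beta_2^\theta\le1/3$ for small $\theta_1$. On $\mathcal B_S\cap\{\beta_1\ge0\}$, the equation $\varphi=\theta$ expresses $\beta_1^2$ as a Lipschitz function of $\beta_2$ that is at least $1-\beta_2^2$. So it determines a point $\beta^\theta\in\mathcal B_S$ with second coordinate $\beta_2^\theta$ and $\beta_1^\theta\ge1/2$. The bounds above give
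$$
R(\beta)-R(\beta^\theta)\ge c\big(|\beta_2-\beta_2^\theta|^p+(\beta_1)_-^4\big)\qquad\text{on }\mathcal B_S.\tag{9}
$$

If $\beta_1\ge0$, then
$$|\beta_1-\beta_1^\theta|\le2\,|\beta_1^2-(\beta_1^\theta)^2|\le c^{-1}|\beta_2-\beta_2^\theta|.$$
If $\beta_1<0$, then $\|\beta\|\ge1$ implies that $\beta_1\le-1/2$ or $|\beta_2-\beta_2^\theta|\ge1/2$. The right side of (9) is then at least a positive constant. Hence
$$R(\beta)-R(\beta^\theta)\ge c\|\beta-\beta^\theta\|^p\qquad\text{on }\mathcal B_S.$$
Taking $\beta^\star=\beta^\theta$ gives A.6 and Assumption C.

**Step 4: testing.** The divergence from the sample law under $\beta^0$ to that under $\beta^{\theta_1}$ is
$$n\log\cosh\big(\tfrac12\tanh\theta_1\big)\le n\theta_1^2/8=t/8.$$
If two laws have Kullback–Leibler divergence at most $s$, then every test errs with probability at least $e^{-s}/4$ under one of them (Tsybakov, 2009, Theorem 2.2).

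Let $\tilde\pi$ be the estimator's predicted probability at $x=2$. Pinsker's inequality and $1-\zeta\ge1/2$ give $\mathcal E\ge(\tilde\pi-\sigma(\beta_2^\theta))^2$. The two values of $\sigma(\beta_2^\theta)$ differ by at least $c\theta_1^\gamma$, since $\gamma=1/(p-1)$ in the smooth case and $\gamma=1/p$ in the Lipschitz case. Apply the testing bound to the test that selects the value nearer to $\tilde\pi$. Whenever this test errs, $\mathcal E\ge c\theta_1^{2\gamma}=c(t/n)^\gamma$. ∎

### Proof of Theorem 4

Write $H=\mathcal I_S$, $P=I-Q$ and $g=\nabla\ell_n(\beta^\star)$.

**Step 1: the matrix $J$.** Near $\beta^\star$, the level set $\{\varphi=\varphi(\beta^\star)\}$ is a manifold contained in $\mathcal B_S$. So $\ker\Phi\subseteq\ker H$, and equality holds by dimension. Since $\beta^\star$ minimizes $R$ on this manifold, $\mu$ exists and is unique.

For $u\in\ker\Phi$, take a curve $\beta(s)=\beta^\star+su+o(s)$ in the level set. The gradient of $R-\mu^\top\varphi$ vanishes at $\beta^\star$, so
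$$R(\beta(s))-R^\star=\tfrac12s^2u^\top Wu+o(s^2).$$
Assumption C gives $u^\top Wu\ge2\kappa\|u\|^2$. Consequently,
$$\|(QWQ)^\dagger\|\le\frac1{2\kappa},\qquad \|J\|\le C,\qquad JQ=0,\qquad I=JP+(QWQ)^\dagger QW.$$

**Step 2: points that are simplest on their level set.** Within distance $1/C$ of $\beta^\star$, the Jacobian $\nabla\varphi$ has full rank, and $\mu(\beta)=(\nabla\varphi(\beta)^\top)^\dagger\nabla R(\beta)$ is $C$-Lipschitz. Call $\beta$ a *Lagrange point* if $\nabla R(\beta)=\nabla\varphi(\beta)^\top\mu(\beta)$. Any point that locally minimizes $R$ on its own level set of $\varphi$ is a Lagrange point.

Let $\beta,\beta'$ be Lagrange points within distance $s\le1/C$ of $\beta^\star$. Then
$$
\nabla R(\beta)-\nabla R(\beta')-\big(\nabla\varphi(\beta)-\nabla\varphi(\beta')\big)^\top\mu(\beta')=\nabla\varphi(\beta)^\top\big(\mu(\beta)-\mu(\beta')\big).
$$
The left side is $W(\beta-\beta')+O(s\|\beta-\beta'\|)$. Since $Q\Phi^\top=0$, applying $Q$ to the right side gives $O(s\|\beta-\beta'\|)$. By the last identity of Step 1,
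$$
\beta-\beta'=JP(\beta-\beta')+O\big(s\|\beta-\beta'\|\big).\tag{10}
$$

**Step 3: proof of (a).** Work on $\Omega_n$ with any $\lambda$ such that $\eta\le1/C$. Put $h=\hat\beta_\lambda-\beta^\star$. Lemma 3 and Assumption C give $\|h\|\le C\eta$. The empirical loss is constant on level sets of $\varphi$, so $\hat\beta_\lambda$ is a Lagrange point. Hence (10) gives $h=JPh+O(\|h\|^2)$.

Stationarity of $F$ and Lemma 2 give
$$0=g+Hh+\lambda\nabla R(\beta^\star)+O\big((\varepsilon+\lambda+\|h\|)\|h\|\big).$$
Multiplying by $JH^\dagger$, we obtain
$$h=-JH^\dagger\big(g+\lambda\nabla R(\beta^\star)\big)+O\big((\varepsilon+\lambda+\|h\|)\|h\|\big).$$
For $\eta\le1/C$, the remainder has norm at most $\|h\|/2$. So $\|h\|\le C(\varepsilon+\lambda)$, and therefore
$$
\hat\beta_\lambda-\beta^\star=-JH^\dagger\big(g+\lambda\nabla R(\beta^\star)\big)+O\big((\varepsilon+\lambda)^2\big).\tag{11}
$$
Take $\lambda=n^{-3/4}$ and apply Lemma 4 with $M=J$.

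**Step 4: proof of (b).** In this step, implicit constants may depend on the fixed model and on $u$. Let $S_n$ be the set of parameters with the same source law as $\beta^\star+u/\sqrt n$. It is closed by continuity of $\ell$. On $S_n$, the function $K$ takes a single value, which tends to zero. By A.3, the sets $S_n$ eventually lie in a fixed ball. So $R$ attains its minimum on $S_n$.

Every limit point of such minimizers has $K=0$ and $R\le R^\star$, and hence equals $\beta^\star$. For large $n$ the minimizers are Lagrange points, because $S_n$ contains their local level sets of $\varphi$.

If $\beta,\beta'\in S_n$ lie within distance $s\le1$ of $\beta^\star$, then $\ell(\beta)=\ell(\beta')$ almost surely. By A.2,
$$
\mathbb E_S\big|\nabla\ell(\beta^\star)^\top(\beta-\beta')\big|\le\big(\mathbb E_S\|\nabla^2\ell(\beta^\star)\|+B_3\big)\,s\,\|\beta-\beta'\|.
$$
By the information identity, $e\mapsto\mathbb E_S|\nabla\ell(\beta^\star)^\top e|$ vanishes on $\ker H$ and is a norm on $\operatorname{range}H$. Thus
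$$P(\beta-\beta')=O\big(s\|\beta-\beta'\|\big).\tag{12}$$
Together, (10) and (12) show that the minimizer $\beta_{n,u}$ is unique for large $n$.

Put $h_n=\beta_{n,u}-\beta^\star$ and $s_n=\max\{\|h_n\|,\|u\|/\sqrt n\}$, which tends to zero. Apply (12) to $\beta_{n,u}$ and $\beta^\star+u/\sqrt n$, and apply (10) to $\beta_{n,u}$ and $\beta^\star$. This gives $h_n=Ju/\sqrt n+O(s_n^2)$. Hence $s_n=O(n^{-1/2})$ and
$$\sqrt n\,(\beta_{n,u}-\beta^\star)\to Ju.\tag{13}$$
By A.1, A.2 and the central limit theorem, the log-likelihood ratio of $\beta_{n,u}$ to $\beta^\star$ is
$$
-\sqrt n\,g^\top u-\tfrac12u^\top Hu+o_P(1),\qquad -\sqrt n\,g\Rightarrow\mathcal N(0,H).\tag{14}
$$

We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under (13) and (14), it bounds the local minimax risk, taken as in (b), below by the expected loss of $\mathcal N(0,JH^\dagger J^\top)$. It applies to every nonnegative loss with closed, convex, symmetric sublevel sets. The loss $e\mapsto\psi(\|\mathcal I_T^{1/2}e\|^2)$ is of this kind, which proves the inequality.

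Finally, (11), (14) and Le Cam's third lemma show that, under $\beta_{n,u}$,
$$\sqrt n(\hat\beta_\lambda-\beta^\star)\Rightarrow\mathcal N(Ju,\,JH^\dagger J^\top).$$
Subtracting (13) proves that $\hat\beta_\lambda$ attains equality. ∎

**The example following Theorem 4.** Take the smooth model from the proof of Theorem 3, with $p=2$ and $\theta=0$. Then $R=\|\beta\|^2$, $\beta^\star=(1,0)$, and Assumption D holds. Direct differentiation gives $\mu=1$ and
$$
\mathcal I_S=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \mathcal I_T=\begin{pmatrix}\zeta\sigma'(1)&0\\0&\frac{1-\zeta}4\end{pmatrix},\quad W=2c_0\begin{pmatrix}0&-1\\-1&1\end{pmatrix},\quad J=\begin{pmatrix}1&0\\1&0\end{pmatrix}.
$$
Thus $\operatorname{Tr}(\mathcal I_T\mathcal I_S^\dagger)=\zeta\sigma'(1)$ tends to zero with $\zeta$, whereas $\operatorname{Tr}\Sigma_J=\zeta\sigma'(1)+(1-\zeta)/4\ge1/8$.

### Proof of Corollary 1

For $\lambda\in\{\varepsilon,2\varepsilon\}$ we have $\eta\le3\varepsilon$. On $\Omega_n$, the proof of Theorem 2 places both estimators within $\omega(C\varepsilon)+C\varepsilon$ of $\beta^\star$. The triangle inequality and (3) then give the conclusion of Theorem 2(i).

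Under Assumption D, expansion (11) holds for both values of $\lambda$. Under Assumption B, it holds with $J=I$, by (8) and the identity $\nabla K_n(\hat\beta_\lambda)=-\lambda\nabla R(\hat\beta_\lambda)$. In either case the terms linear in $\lambda$ cancel:
$$
2\hat\beta_\varepsilon-\hat\beta_{2\varepsilon}=\beta^\star-J\mathcal I_S^\dagger\nabla\ell_n(\beta^\star)+O(\varepsilon^2).
$$
Since $\varepsilon^2=O(n^{-3/4})$, Lemma 4 gives the conclusions of Theorems 1 and 4(a). ∎
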